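# Converse Bernstein and Montgomery-Smith type inequalities for regenerative Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative method bounds an additive functional of a Markov chain by the maximal partial sum of its complete blocks, plus a remainder. We show that this bound can be reversed for every stationary positive recurrent chain with an atom, at each fixed time and uniformly over any countable class of functions. The loss is a universal constant in all Orlicz norms. For tail probabilities, after a fixed change of level, it is at most of the order of the mean return time. This order is optimal, and stationarity cannot be dropped. We also prove Montgomery-Smith's inequality for the random number of complete blocks, under any initial law. Finally, we show that a real additive functional of the stationary chain satisfies a Bernstein type inequality if and only if it does so up to the first regeneration and its block sums are centered and square integrable.

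*Key words and phrases.* Regenerative Markov chain, exponential inequalities, maximal inequalities, empirical processes.

## 1. Introduction

Regeneration is one of the main routes to exponential inequalities for Markov chains. It is used by Adamczak (2008), Adamczak and Bednorz (2015), Bertail and Portier (2019), Lemańczyk (2021) and Banerjee and Alquier (2026), among others. The argument of Bertail and Ciołek (2019) shows its structure clearly. The sum

$$S_n=f(X_1)+\dots+f(X_n)$$

is split into the contribution $Z_n$ of the complete blocks and a remainder $\Delta_n$. The number of blocks is random and depends on the blocks, so $Z_n$ is replaced by the maximum of its partial sums. Montgomery-Smith's inequality and exponential moment conditions on a block then give the result.

In this paper we ask whether these steps can be reversed. *Does a bound on $S_n$, known at a single time $n$, force the same bound on the maximal partial sum of the blocks?* There are two reasons for doubt. The remainder may cancel $Z_n$. Also, a random walk evaluated at a time that depends on its steps may be much smaller than its maximum, as happens at a return to the origin.

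For stationary chains with an atom, the answer is yes in every Orlicz norm, with a universal constant. For tail probabilities we find the exact order of the loss. No assumption is needed on $f$, and the return time needs only a finite mean. For real $f$ and the stationary chain, we also replace the sufficient block conditions for Bernstein's inequality by necessary and sufficient ones. All these results concern orders of magnitude. They do not identify the best constant in the exponent of a tail bound.

Section 2 fixes the notation. Section 3 contains the converse inequalities and their optimality, followed by the inequality for a random number of blocks, the characterization of Bernstein's inequality, and chains without an atom. Two technical lemmas are proved in the Appendix.

## 2. Preliminaries

Except in Section 3.3, $X$ is an irreducible positive recurrent Markov chain on $(E,\mathcal E)$ with an accessible atom $A$ and invariant probability $\mu$ (see Meyn and Tweedie, 1993). We write $\mathbb P_\nu$ for its law when $X_0\sim\nu$, and $\mathbb P_A$ when $X_0\in A$. Let $\tau_A=\tau_A(1)<\tau_A(2)<\cdots$ be the positive times spent in $A$, and let $l_n$ be the number of them in $[1,n]$. The blocks $B_j=(X_{\tau_A(j)+1},\dots,X_{\tau_A(j+1)})$ are i.i.d. and independent of $\tau_A$. Put

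$$\alpha=\mathbb E_A[\tau_A]<\infty,\qquad \alpha_n=\mathbb E_A[\tau_A\wedge n]\in[1,\alpha].$$

The occupation formula for $\mu$ states that, for nonnegative measurable $F$,

$$\mathbb E_\mu F(X_1,X_2,\dots)=\frac1\alpha\sum_{j\ge0}\mathbb E_A\big[F(X_{j+1},X_{j+2},\dots);\ \tau_A>j\big].\tag{2.1}$$

In particular, $\mu(A)=1/\alpha$ and $\mathbb P_\mu(\tau_A\le n)=\alpha_n/\alpha$.

Let $\mathcal F$ be a countable class of real measurable functions, not necessarily centered or integrable. We denote by $f(B_j)$ the sum of $f$ over $B_j$ and set

$$S_n(f)=\sum_{i=1}^nf(X_i),\qquad Z_n(f)=\sum_{j=1}^{l_n-1}f(B_j),\qquad \Delta_n=S_n-Z_n .$$

The symbol $\|\cdot\|$ stands for the supremum of the absolute value over $f\in\mathcal F$. This covers functions with values in a separable Banach space. With $\mathcal R=\{k:X_k\in A\}$ and $\max\emptyset=0$, define

$$Z_n^*=\max_{k<l_n}\Big\|\sum_{j=1}^kf(B_j)\Big\|,\qquad O_n=\max_{a,b\in\mathcal R\cap[0,n]}\|S_b-S_a\| .$$

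Thus $\|Z_n\|\le Z_n^*\le O_n$. By monotone convergence it suffices to prove our inequalities for finite $\mathcal F$, so in the proofs all sums lie in a finite-dimensional normed space.

We recall the classical result that we extend.

**Theorem 2.1** (Montgomery-Smith, 1993). *If $U_k$ are the partial sums of i.i.d. vectors in a separable Banach space, then for all $t>0$,*

$$\mathbb P\Big(\max_{k\le n}\|U_k\|>30t\Big)\le9\,\mathbb P(\|U_n\|>t).$$

Montgomery-Smith also reports Latała's improvement of the pair $(30,9)$ to $(6,4)$ or $(8,2)$.

## 3. Converse inequalities for suprema of empirical processes for Markov chains

We first place the results among those already known.

**Remarks 3.1.**

1. The known converses to the regenerative method are, to our knowledge, asymptotic. They derive block conditions from limit theorems for a fixed chain and a fixed function; see Chen (1999), Glynn and Whitt (2002) and Bednorz, Łatuszyński and Latała (2008). Theorem 3.2 holds at each $n$, and both the chain and the class may depend on $n$.

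2. Maximal inequalities for dependent sums usually require information at all time scales. Peligrad and Utev (2005) use projective norms of all the partial sums. Kevei and Mason (2011) assume Bernstein's inequality for all increments. The right-hand sides in Theorem 3.2 involve only $\alpha_n$ and the law of $S_n$.

3. Dedecker and Gouëzel (2015) show that geometric ergodicity characterizes subgaussian concentration of all functionals with bounded differences. Theorem 3.8 characterizes the concentration of one given, possibly unbounded, function. The chain need not be geometrically ergodic.

4. We borrow Lévy's first passage argument, and the centers in Lemma 3.3 are a variant of Montgomery-Smith's concentration points. The averaging over the position of a time window is related to the martingale approximation of Wu and Woodroofe (2004).

Our main result is the following.

**Theorem 3.2.** *For every $n\ge1$ and $t>0$,*

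$$\mathbb P_\mu(O_n>10t)\le12\,\mathbb E_\mu\Big[\min\Big(\frac{\|S_n\|}{t},\alpha_n\Big)\,\mathbb I_{\{\|S_n\|>t\}}\Big]\le 12\,\alpha_n\,\mathbb P_\mu(\|S_n\|>t).\tag{3.1}$$

*Moreover, for every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,*

$$\mathbb E_\mu\Phi(O_n/20)\le\mathbb E_\mu\Phi(\|S_n\|).\tag{3.2}$$

For i.i.d. observations one may take $A=E$ and $\alpha_n=1$, and (3.1) becomes Montgomery-Smith's inequality.

The proof rests on a lemma which says that, at regeneration times, the sums follow a deterministic periodic profile. They do so for every choice of the phase. We start the chain from $\mu$ at time $-n$, and extend $S_k$ to negative $k$ by $S_0=0$ and $S_k-S_{k-1}=f(X_k)$. We write $\mathbb Z_n$ for the integers modulo $n$.

**Lemma 3.3.** *Let $\mathcal F$ be finite. There are a deterministic $n$-periodic function $H$ on $\mathbb Z$ and identically distributed random variables $W_u$, $u\in\mathbb Z_n$, such that*

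$$\mathbb P_\mu(W_u>5t)\le4\,\mathbb P_\mu(\|S_n\|>t)\qquad(t>0)\tag{3.3}$$

*and, for all $u\in\mathbb Z_n$ and $a,b\in\mathcal R\cap[0,n]$,*

$$\|S_b-S_a-H(b+u)+H(a+u)\|\le W_u .\tag{3.4}$$

*Proof.* Every finite-dimensional random vector $Y$ has a *center* $h$ such that

$$\mathbb P\big(\|x-Y\|\ge\tfrac12\|x-h\|\big)\ge\tfrac12\quad\text{for all }x.\tag{3.5}$$

Indeed, let $r(x)=\inf\{r:\mathbb P(\|x-Y\|\le r)>1/2\}$. This function is 1-Lipschitz. Two balls of mass greater than $1/2$ intersect, so $\|x-x'\|\le r(x)+r(x')$. Hence $r$ tends to infinity with $\|x\|$ and attains its minimum at some point $h$. Then $\|x-h\|\le2r(x)$, while $\mathbb P(\|x-Y\|<r(x))\le1/2$. This proves (3.5).

For $0\le k<n$, let $H(k)$ be a center of $-S_{n-k}$ under $\mathbb P_A$, and extend $H$ periodically. Put

$$V=\max_{k\in\mathcal R\cap[0,n)}\|S_k-H(k)\|,\qquad G=\max(V/2,\|S_n\|).$$

On $\{V>2t\}$, stop at the first $k\in\mathcal R\cap[0,n)$ with $\|S_k-H(k)\|>2t$. Given the past, $S_n-S_k$ has the law of $S_{n-k}$ under $\mathbb P_A$. By (3.5), $\|S_n\|>t$ with conditional probability at least $1/2$. Therefore $\mathbb P_\mu(V>2t,\|S_n\|\le t)\le\mathbb P_\mu(\|S_n\|>t)$, and

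$$\mathbb P_\mu(G>t)\le2\,\mathbb P_\mu(\|S_n\|>t).$$

Let $G_v$ be the variable $G$ computed for the chain shifted by $v$, that is, on the window $[v,v+n]$. For $0\le u<n$, set $W_u=5\max(G_{-u},G_{n-u})$. By stationarity these variables have a common law, which satisfies (3.3).

Finally, $[0,n]\subset[-u,2n-u)$. For $a\in\mathcal R$,

$$\|S_a-S_{-u}-H(a+u)\|\le2G_{-u}\quad\text{if }-u\le a<n-u,$$

$$\|S_a-S_{n-u}-H(a+u)\|\le2G_{n-u}\quad\text{if }n-u\le a<2n-u.$$

Since $\|S_{n-u}-S_{-u}\|\le G_{-u}$, (3.4) follows from the triangle inequality. ∎

*Proof of Theorem 3.2.* Average the vector in (3.4) over $u$. The terms in $H$ cancel by periodicity, so

$$O_n\le\frac1n\sum_{u\in\mathbb Z_n}W_u .$$

To prove (3.2) we may assume $\Phi(0)=0$. Convexity and (3.3) give

$$\mathbb E_\mu\Phi(O_n/20)\le\mathbb E_\mu\Phi(W_0/20)\le\tfrac14\mathbb E_\mu\Phi(W_0/5)\le\mathbb E_\mu\Phi(\|S_n\|).$$

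We turn to (3.1). Let

$$w_t(x)=\min(x/t,\alpha_n)\,\mathbb I_{\{x>t\}}=\mathbb I_{\{x>t\}}+\int_1^{\alpha_n}\mathbb I_{\{x>tz\}}\,dz.\tag{3.6}$$

By (3.3), $\mathbb E_\mu w_{5t}(W_0)\le4\,\mathbb E_\mu w_t(\|S_n\|)$. It therefore suffices to show that, for all $t>0$,

$$\mathbb P_\mu(O_n>2t)\le3\,\mathbb E_\mu w_t(W_0).\tag{3.7}$$

Put $s=\alpha_nt$ and $\delta=\mathbb P_\mu(W_0>s)$, so that $\alpha_n\delta\le\mathbb E_\mu w_t(W_0)$. If $\alpha\delta\ge1/3$, then

$$\mathbb P_\mu(O_n>0)\le\mathbb P_\mu(\tau_A\le n)=\alpha_n/\alpha\le3\alpha_n\delta,$$

which gives (3.7). From now on we assume $\alpha\delta<1/3$.

*Step 1: the profile has many approximate periods.* We claim that for all integers $v,v'$, at least $n/(3\alpha_n)$ residues $r\in\mathbb Z_n$ satisfy

$$\big\|[H(v'+r)-H(v+r)]-[H(v')-H(v)]\big\|\le2s.\tag{3.8}$$

Condition on $X_0\in A$, an event of probability $1/\alpha$. Then $\{W_v\le s,\ W_{v'}\le s\}$ has conditional probability at least $1-2\alpha\delta>1/3$. The number $L$ of points of $\mathcal R\cap[0,n)$ is at least one, and for integers $m\ge1$,

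$$\mathbb P_A(L\le m)=\mathbb P_A(\tau_A(m)\ge n)\le\frac{\mathbb E_A[\tau_A(m)\wedge n]}{n}\le\frac{m\alpha_n}{n}.$$

So $L\ge n/(3\alpha_n)$ with conditional probability at least $2/3$, and some trajectory has both properties. On this trajectory, apply (3.4) with $a=0$ and $b=r\in\mathcal R\cap[0,n)$, once with $u=v$ and once with $u=v'$. Subtracting gives (3.8). The claim concerns only the deterministic function $H$, so it is proved.

*Step 2: a large increment is detected by many windows.* Consider any trajectory with $O_n>2t$. Choose $a,b\in\mathcal R\cap[0,n]$ with $\|S_b-S_a\|>2t$, and let

$$e(u)=S_b-S_a-H(b+u)+H(a+u).$$

Then $\|e(u)\|\le W_u$, and the average of $e$ over $\mathbb Z_n$ is $S_b-S_a$. We show that

$$\frac1n\sum_{u\in\mathbb Z_n}w_t(W_u)\ge\frac13.\tag{3.9}$$

Suppose first that $\|e(u_0)\|>3s$ for some $u_0$. Step 1, with $v=a+u_0$ and $v'=b+u_0$, gives at least $n/(3\alpha_n)$ residues $r$ with $\|e(u_0+r)\|>s$. For each of them $w_t(W_{u_0+r})=\alpha_n$, which proves (3.9).

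Otherwise, for every $u$,

$$\|e(u)\|\le\min(W_u,3s)\le t+3t\,w_t(W_u).$$

Averaging over $u$ and using $\|S_b-S_a\|>2t$ again gives (3.9).

Markov's inequality applied to the left-hand side of (3.9) yields (3.7). ∎

We can now reverse the splitting of $S_n$, which is inequality (3.7) of Bertail and Ciołek (2019). For a Young function $\Phi$, let $|Y|_\Phi=\inf\{c>0:\mathbb E_\mu\Phi(\|Y\|/c)\le1\}$.

**Corollary 3.4.** *Fix $n\ge1$.*

1. *For all $t>0$,*
$$\mathbb P_\mu(\|S_n\|>22t)\le\mathbb P_\mu(O_n>11t)+\mathbb P_\mu(\|\Delta_n\|>11t)\le25\,\alpha_n\,\mathbb P_\mu(\|S_n\|>t).$$

2. *For every Young function $\Phi$, $\ |S_n|_\Phi\le|O_n|_\Phi+|\Delta_n|_\Phi\le41\,|S_n|_\Phi$.*

3. *Let $g>0$ be such that $g(y)/y$ is nonincreasing, for example $g(y)=m+\sqrt{2vy}+My$ with positive constants. If $\mathbb P_\mu(\|S_n\|>g(y))\le Ke^{-y}$ for all $y\ge1$, then for all $y\ge 1$,*
$$\mathbb P_\mu(O_n>10g(y))\le24Ke^{-y},\qquad\mathbb P_\mu(\|\Delta_n\|>11g(y))\le25Ke^{-y}.$$

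4. *For $0<p<1$, $\ \mathbb E_\mu O_n^p\le120(1-p)^{-1}\alpha_n^{1-p}\,\mathbb E_\mu\|S_n\|^p$.*

*Proof.* Parts 1 and 2 follow from Theorem 3.2, together with $\|S_n\|\le O_n+\|\Delta_n\|$ and $\|\Delta_n\|\le\|S_n\|+O_n$. By (3.6), inequality (3.1) reads

$$\mathbb P_\mu(O_n>10t)\le12\,\mathbb P_\mu(\|S_n\|>t)+12\int_1^{\alpha_n}\mathbb P_\mu(\|S_n\|>tz)\,dz .$$

For part 3, take $t=g(y)$ and use $zg(y)\ge g(zy)$. For part 4, integrate against $pt^{p-1}dt$. ∎

Part 3 transfers bounds of Hoeffding, Bernstein or Talagrand form from the chain to its blocks, with no dependence on $\alpha$.

The next result shows that the weight in (3.1) has the right order throughout its range.

**Proposition 3.5.** *Consider finite aperiodic chains and a single real function $f$.*

1. *Let $C>0$ and $a\ge2$, and let $w:[0,\infty)\to[0,\infty)$ be nondecreasing with $w(0)=0$. Suppose that $\mathbb P_\mu(|Z_n|>Ct)\le\mathbb E_\mu w(|S_n|/t)$ for all $n,t,f$ and all such chains with $\alpha\le a$. Then $w(2Cd)\ge d$ for every integer $d\in[2,a]$.*

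2. *For $0<p<1$ and every integer $d\ge 2$, the supremum of $\mathbb E_\mu|Z_n|^p/\mathbb E_\mu|S_n|^p$ over all $n$, $f$ and chains with $\alpha\le d$ is at least $d^{1-p}$.*

3. *With $\mathbb P_A$ in place of $\mathbb P_\mu$, both (3.1) and (3.2) fail for any choice of constants, even when $\alpha\le2$.*

*Proof.* Take $E=\{0,1,\dots,d\}$ and $A=\{0,d\}$. From $A$, the chain moves to $0$ with probability $q$ and to $1$ otherwise. From $1\le i<d$, it moves to $i+1$. Let $f=1-d\,\mathbb I_{\{1\}}$, and let $n$ be a multiple of $d$.

The block $(0)$ has sum $1$, and the block $(1,\dots,d)$ has sum $0$. So $\alpha=d-(d-1)q$ and $\mu(f)=\mu(\{0\})=q/\alpha$. We let $q\to0$ with $n$ and $d$ fixed. Two visits to $0$ in $[1,n]$ then have probability $O(q^2)$.

The variable $Z_n$ counts the visits to $0$ in $[2,n]$. Hence

$$\mathbb P_\mu(Z_n\ge1)=(n-1)q/d+O(q^2).$$

Visits to $1$ are at least $d$ steps apart, so $S_n\in\{0,d,2d,\dots,n\}$. Also $S_n\le d$ if there is at most one visit to $0$. Since $\mathbb E_\mu S_n=nq/\alpha$, we obtain

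$$\mathbb P_\mu(S_n=d)=nq/d^2+O(q^2),\qquad\mathbb P_\mu(S_n>d)=O(q^2).$$

Parts 1 (with $t=1/(2C)$) and 2 follow by letting $q\to0$ and then $n\to\infty$.

Under $\mathbb P_A$, suppose there are $j<d$ visits to $0$ in $[1,n]$. The number of visits to $1$ is then $\lceil(n-j)/d\rceil=n/d$, so $S_n=0$. Thus $\mathbb P_A(S_n\ne0)=O(q^d)$. On the other hand, $\mathbb P_A(Z_n\ge1)\ge q(1-q)$ for $n\ge2d$. Taking $d=2$ proves part 3. ∎

Centering $f$ changes all these sums by $O(q)$. So the factor $\alpha_n$ in the last bound of (3.1) is needed for centered functions too.

### 3.1. Maximal inequality for a random number of blocks

Stationarity and the factor $\alpha_n$ are needed only because $\Delta_n$ can cancel $Z_n$. The dependence between $l_n$ and the blocks costs no more than a universal constant. This reverses the first step in inequality (3.3) of Bertail and Ciołek (2019).

**Theorem 3.6.** *For every initial law $\nu$, every $n\ge1$ and every $t>0$,*

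$$\mathbb P_\nu(Z_n^*>2t)\le5\,\mathbb P_\nu(\|Z_n\|>t).$$

*The level $2t$ cannot be replaced by $ct$ with $c<2$, whatever constant replaces $5$.*

Fix $r\ge0$. Let $T_k$ be the total length of the first $k$ blocks, and put

$$N=\max\{k:T_k\le r\},\qquad U_k=\sum_{j\le k}f(B_j).$$

For a stopping time $\rho$ of the block sequence, a prime denotes a quantity computed from $B_{\rho+1},B_{\rho+2},\dots$ with the same $r$. We use only two properties of $N$:

$$\{\rho\le N\}\text{ is determined by }B_1,\dots,B_\rho,\qquad N\le\rho+N'.\tag{3.10}$$

The following scalar lemma is proved in the Appendix.

**Lemma 3.7.** *If $f$ is a single real function and $\mathbb P(|U_N|>t)<1/5$, then $\mathbb P(\max_{0\le k\le N}U_k\le t)\ge1/5$.*

*Proof of Theorem 3.6.* If $\tau_A>n$, then $Z_n^*=0$. Given $\tau_A=n-r$, we have $Z_n=U_N$ and $Z_n^*=\max_{k\le N}\|U_k\|$. It suffices to prove the inequality for these variables, and we may assume $\mathbb P(\|U_N\|>t)<1/5$. Lemma 3.7 then applies to each function in $\mathcal F\cup(-\mathcal F)$.

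Let $\rho$ be the first $k$ with $\|U_k\|>2t$. On $\{\rho\le N\}$, choose $f\in\mathcal F\cup(-\mathcal F)$ with $U_\rho(f)<-2t$. With conditional probability at least $1/5$, we have $\max_{k\le N'}U'_k(f)\le t$. By (3.10) this implies $U_N(f)<-t$. Hence $\mathbb P(\|U_N\|>t)\ge\mathbb P(\rho\le N)/5$.

For the last assertion, take i.i.d. observations, $A=E$ and $n=m+1$. Let $f(X_i)$ equal $2-1/m$ with probability $q$, and $-1/m$ otherwise. As $q\to0$, $\mathbb P(|Z_n|>1)=O(q^2)$, whereas $\mathbb P(Z_n^*\ge2-1/m)\ge q$. ∎

### 3.2. Necessary and sufficient conditions for Bernstein's inequality

Here $f$ is a single real function, and $\xi=S_{\tau_A}$ denotes a block sum under $\mathbb P_A$. We say that a sequence $(Y_n)_{n\ge1}$ is *of Bernstein type* if, for some constants $c$ and $K$,

$$\mathbb P\big(|Y_n|>c(\sqrt{ny}+y)\big)\le Ke^{-y}\qquad(n\ge1,\ y>0).$$

Equivalently, $\mathbb P(|Y_n|>x)\le K\exp\big(-x^2/(2(vn+Mx))\big)$ for some $K,v,M$ and all $n\ge 1$, $x>0$. We consider two conditions.

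- **C1.** (Block variance condition) $\mathbb E_A\xi^2<\infty$ and $\mathbb E_A\xi=0$.
- **C2.** (Condition up to the first regeneration) Under $\mathbb P_\mu$, the sequence $(S_{n\wedge\tau_A})$ is of Bernstein type.

**Theorem 3.8.** *Under $\mathbb P_\mu$, the sequence $(S_n)$ is of Bernstein type if and only if C1 and C2 hold. If $f$ is bounded, these conditions are also equivalent to a Hoeffding type bound $\mathbb P_\mu(|S_n|>x)\le Ke^{-x^2/(2vn)}$, for some $K,v$ and all $n\ge1$, $x>0$.*

The proof uses a chaining lemma, proved in the Appendix. Its conclusion for stationary sums is contained in Kevei and Mason (2011). We also need the case where $L$ does not grow with $n$, in which a factor $1/n$ is gained.

**Lemma 3.9.** *Let $Y_0=0,Y_1,\dots,Y_n$ be real random variables. Suppose that for all $1\le\ell\le n$ and $y>0$,*

$$\sum_{j=0}^{n-\ell}\mathbb P\big(|Y_{j+\ell}-Y_j|>c(\sqrt{\ell y}+y)\big)\le Le^{-y}.$$

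*Then, with a universal constant $C$, for all $y\ge1$,*

$$\mathbb P\Big(\max_{k\le n}|Y_k|>Cc(\sqrt{ny}+y)\Big)\le\frac{2L}{n}\,e^{-y}.$$

*Proof of Theorem 3.8.* The second assertion follows from the first, because $|S_n|\le n\|f\|_\infty$. We write $\tau=\tau_A$.

*Necessity.* Lemma 3.9 with $Y_k=S_k$ and $L=nK$ shows that $\max_{k\le n}|S_k|$ is of Bernstein type. This gives C2. By Corollary 3.4(3), $O_n/\sqrt n$ is tight. Since $l_n/n\to1/\alpha$ almost surely, taking $n=\lceil2\alpha m\rceil$ shows that $m^{-1/2}\sum_{j\le m}f(B_j)$ is tight. For i.i.d. real summands, this tightness forces a zero mean and a finite variance (Ledoux and Talagrand, 1991, Section 10.1). So C1 holds.

*Sufficiency.* Let $Y_k=S_{k\wedge\tau}$ and $Y_n^*=\max_{k\le n}|Y_k|$. By (2.1), for $x>0$,

$$\sum_{j\ge0}\mathbb P_A(|Y_{j+\ell}-Y_j|>x)=\alpha\,\mathbb P_\mu(|Y_\ell|>x).$$

By C2 and Lemma 3.9, there are constants $c_1,K_1$ such that, for all $n\ge1$ and $y\ge1$,

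$$\mathbb P_A\big(Y_n^*>c_1(\sqrt{ny}+y)\big)\le\frac{K_1}{n}e^{-y},\qquad\mathbb P_\mu\big(|Y_n|>c_1(\sqrt{ny}+y)\big)\le K_1e^{-y}.$$

Let $0<|\lambda|\le\min(1,1/(4c_1))$. Then $|\lambda|c_1(\sqrt{ny}+y)\le c_1^2\lambda^2n+y/2$. So, for $z\ge2$, the variable $\exp(|\lambda|Y_n^*-c_1^2\lambda^2n)$ exceeds $z$ with $\mathbb P_A$-probability at most $K_1/(nz^2)$. Integrating over $z$, and arguing in the same way under $\mathbb P_\mu$, we get for every event $D$

$$\mathbb E_A\big[e^{|\lambda|Y_n^*};D\big]\le e^{c_1^2\lambda^2n}\Big(2\mathbb P_A(D)+\frac{K_1}{n}\Big),\qquad\mathbb E_\mu e^{|\lambda Y_n|}\le(2+K_1)e^{c_1^2\lambda^2n}.\tag{3.11}$$

Put $m=\lceil\lambda^{-2}\rceil$, so that $1\le\lambda^2m\le2$. Let $\theta=v\lambda^2$, where $v\ge2c_1^2+1$ will be chosen later. For $j\ge1$ and $k\in I_j=[(j-1)m,jm)$,

$$e^{-\theta k}e^{c_1^2\lambda^2jm}\le e^{2c_1^2-(j-1)}.$$

The sum $\Gamma$ of the right-hand side over $j$ depends only on $c_1$. Split the values of $\tau$, or of $k$, into the intervals $I_j$, and apply (3.11) with $n=jm$. Using Chebyshev's inequality for the third bound, we obtain

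$$\mathbb E_\mu e^{\lambda S_\tau-\theta\tau}\le\Gamma(2+K_1),\tag{3.12}$$

$$\sum_{k\ge0}\mathbb E_A\big[e^{\lambda S_k-\theta k};\tau>k\big]\le\Gamma(2\alpha+K_1),\tag{3.13}$$

$$\mathbb E_A\big[e^{\lambda\xi-\theta\tau};|\lambda\xi|>1\big]\le\Gamma(2\mathbb E_A\xi^2+K_1)\lambda^2.\tag{3.14}$$

The polynomial $1+z+z^2$ is positive on $\mathbb R$ and dominates $e^z$ on $[-1,1]$. Hence C1, (3.14) and $\tau\ge1$ give

$$\mathbb E_Ae^{\lambda\xi-\theta\tau}\le e^{-v\lambda^2}+C_1\lambda^2,\qquad C_1=\mathbb E_A\xi^2+\Gamma(2\mathbb E_A\xi^2+K_1).$$

The constant $C_1$ does not depend on $v$. Choose $v\ge2C_1$ and require also $\lambda^2\le1/v$. Then $e^{-v\lambda^2}\le1-v\lambda^2/2$, so $\mathbb E_Ae^{\lambda\xi-\theta\tau}\le1$.

The numbers $u_j=\mathbb E_A[e^{\lambda S_j-\theta j};X_j\in A]$ satisfy $u_0=1$ and

$$u_j=\sum_{i=1}^j\mathbb E_A[e^{\lambda S_i-\theta i};\tau=i]\,u_{j-i}.$$

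By induction, $u_j\le1$ for all $j$. Decomposing at the first and last visits to $A$ in $[1,n]$ gives

$$\mathbb E_\mu e^{\lambda S_n-\theta n}=\mathbb E_\mu[e^{\lambda S_n-\theta n};\tau>n]+\sum_{i+j+k=n}\mathbb E_\mu[e^{\lambda S_i-\theta i};\tau=i]\;u_j\;\mathbb E_A[e^{\lambda S_k-\theta k};\tau>k].$$

By (3.11)–(3.13), this is at most $K_2=(2+K_1)\big(1+\Gamma^2(2\alpha+K_1)\big)$. Thus $\mathbb E_\mu e^{\lambda S_n}\le K_2e^{v\lambda^2n}$ for all $n$ and all $\lambda$ in a fixed neighbourhood of zero. Chernoff's bound completes the proof. ∎

*Remark 3.10.* Bertail and Ciołek (2019) assume a Bernstein moment condition on $\xi$ and an exponential moment of $\sum_{i\le\tau_A}|f(X_i)|$ (their A1 and A3). Neither is necessary. Attach independent random signs to a chain with $\mathbb E_A\tau_A^2=\infty$, and let $f$ be the sign. Then $S_n$ satisfies Hoeffding's inequality, but $\mathbb E_A\xi^4\ge\mathbb E_A\tau_A^2=\infty$.

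### 3.3. General Harris recurrent case

Suppose that a positive Harris recurrent chain has a one-step minorization with constant $\delta$ on a set $S$ with $\mu(S)>0$. The split chain of Nummelin (1978) then has an atom, with $\alpha=1/(\delta\mu(S))$. Theorems 3.2, 3.6 and 3.8 apply to it as they stand.

For real functions, inequality (3.2) has a version that needs no minorization and no irreducibility. It says that every stationary Markov chain satisfies a maximal inequality once a coboundary is removed.

**Theorem 3.11.** *Let $X$ be any Markov chain with an invariant probability $\mu$. Let $f$ be real and measurable, and let $n\ge1$. There is a measurable $g:E\to\mathbb R$, depending on $f$ and $n$, such that for every convex nondecreasing $\Phi\ge0$,*

$$\mathbb E_\mu\Phi\Big(\frac1{12}\max_{0\le a,b\le n}\big|S_b-S_a-g(X_b)+g(X_a)\big|\Big)\le\mathbb E_\mu\Phi(|S_n|).$$

*Proof.* For $0\le k<n$, let $H(k,x)$ be the smallest median of $-S_{n-k}$ under $\mathbb P_x$. It is measurable in $x$, and we extend it periodically in $k$. Put

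$$V=\max_{0\le k<n}|S_k-H(k,X_k)|,\qquad G=\max(V,|S_n|).$$

Given the past at the first time when $|S_k-H(k,X_k)|>t$, we have $|S_n|>t$ with probability at least $1/2$. As in Lemma 3.3, it follows that $\mathbb P_\mu(G>t)\le2\mathbb P_\mu(|S_n|>t)$. With the same two windows, for $0\le u<n$ and $0\le a,b\le n$,

$$|S_b-S_a-H(b+u,X_b)+H(a+u,X_a)|\le W_u:=3\max(G_{-u},G_{n-u}),$$

and $\mathbb P_\mu(W_u>3t)\le4\mathbb P_\mu(|S_n|>t)$. Set $g(x)=n^{-1}\sum_{k=0}^{n-1}H(k,x)$. Averaging over $u$ bounds the maximum in the statement by $n^{-1}\sum_uW_u$. We conclude as in the proof of (3.2). ∎

With means in place of medians, $g$ would essentially be the averaged corrector of Wu and Woodroofe (2004). Medians let us include $\Phi(x)=x$, where Doob's inequality is not available. In particular, the largest sum of $f$ over all loops $X_a=X_b$ of the trajectory up to time $n$ has expectation at most $12\,\mathbb E_\mu|S_n|$.

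## Appendix

*Proof of Lemma 3.7.* Put

$$M^\pm=\max_{0\le k\le N}(\pm U_k),\qquad\epsilon_\pm=\mathbb P(\pm U_N>t).$$

Suppose, for a contradiction, that $\epsilon_++\epsilon_-<1/5$ and $\mathbb P(M^+\le t)<1/5$. In particular, the walk is not identically zero.

We use two pairs of inequalities. First, stop the walk when it exceeds $t+y$, or when it falls below $-t-x$. By (3.10), for $x,y\ge0$,

$$\mathbb P(M^+>t+y)\,\mathbb P(M^-\le y)\le\epsilon_+,\qquad\mathbb P(M^->t+x)\,\mathbb P(M^+\le x)\le\epsilon_-.\tag{A.1}$$

Next, for $x>0$ and $y\ge0$, let $\rho\ge0$ be the exit time of the unstopped walk $(U_k)$ from $(-y,x)$. It is almost surely finite. Put $\pi=\mathbb P(U_\rho\ge x)$. If $U_\rho\le-y$ and $(M^+)'<x+y$, then $M^+<x$ by (3.10). The same reasoning applies to an exit at the top. Hence

$$\mathbb P(M^+<x)\ge(1-\pi)\,\mathbb P(M^+<x+y),\qquad\mathbb P(M^-<y)\ge\pi\,\mathbb P(M^-<x+y).\tag{A.2}$$

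Choose $x$ with $\mathbb P(M^+<x)\le1/5\le\mathbb P(M^+\le x)$. Then $x>t$. Let $\beta=1/5-\epsilon_-$, so that $\beta>\epsilon_+$. By (A.1),

$$\mathbb P(M^-\le t+x)\ge1-5\epsilon_-=5\beta.\tag{A.3}$$

For $K\in\{2,10/3\}$, choose $y\ge0$ with $\mathbb P(M^-<y)\le K\beta\le\mathbb P(M^-\le y)$. By (A.1),

$$\mathbb P(M^+<x+y)\ge\mathbb P(M^+\le t+y)>1-1/K.$$

Therefore (A.2) gives

$$\pi>1-\frac{K}{5(K-1)},\qquad\mathbb P(M^-<x+y)\le\frac{K\beta}{\pi}.$$

With $K=10/3$, we get $\pi>5/7$ and $\mathbb P(M^-<x+y)<14\beta/3<5\beta$. By (A.3) this forces $y\le t$, so $\mathbb P(M^-\le t)\ge10\beta/3$.

With $K=2$ and the corresponding $y$, we get $\pi>3/5$ and

$$\mathbb P(M^-\le t)\le\mathbb P(M^-<x+y)<10\beta/3.$$

This is a contradiction. ∎

*Proof of Lemma 3.9.* If $y\ge\log n$, apply the hypothesis with $3y$ in place of $y$, keep only the term $j=0$, and sum over $\ell$. This gives

$$\mathbb P\Big(\max_{k\le n}|Y_k|>3c(\sqrt{ny}+y)\Big)\le nLe^{-3y}\le Le^{-y}/n.$$

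Now let $1\le y<\log n$ and $m=\lfloor\log_2n\rfloor$. We chain along a randomly shifted dyadic grid. Take $\kappa$ uniform on $\{0,\dots,2^m-1\}$ and independent of $(Y_k)$. For $0\le i\le m$, call $[j,j+2^i]\subset[0,n]$ an interval of level $i$ if $j\equiv\kappa\pmod{2^i}$. A given $j$ satisfies this congruence with probability $2^{-i}$.

Put $y_i=y+2\log(n/2^i)$. The probability that, for some $i$, an interval of level $i$ carries an increment larger than $c(\sqrt{2^iy_i}+y_i)$ in absolute value is at most

$$\sum_{i=0}^m2^{-i}Le^{-y_i}=\frac{Le^{-y}}{n^2}\sum_{i=0}^m2^i\le\frac{2L}{n}e^{-y}.$$

Each $[0,k]$ with $k\le n$ is a union of non-overlapping grid intervals, with at most two of each level. Outside the exceptional event we therefore have

$$\max_{k\le n}|Y_k|\le2c\sum_{i=0}^m\big(\sqrt{2^iy_i}+y_i\big)\le Cc\sqrt{ny}.$$

The last step uses $y_i\le y\,(1+2\log(n/2^i))$ for the square roots, and $\sum_iy_i\le3(m+1)\log n$ for the remaining terms. ∎
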